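# Local Linear Prediction With a Redundant Generated Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scholz, Sperlich and Nielsen (2016) obtain their best stock return forecasts by local linear regression on $d$ covariates and on a bond yield predicted from the same covariates. This regressor adds no conditioning information. We show that it can nevertheless change the rate of convergence. Consider an interior point, a smooth design density, a return equation with four derivatives, and a smooth bond equation with nonsingular Hessian. Let $s$ be the larger of the numbers of positive and negative eigenvalues of that Hessian. For first-step bandwidths $h_0$ between the orders $n^{-1/(4+d)}$ and $n^{-1/(8+d)}$, the best worst-case error over polynomially shrinking ellipsoidal windows in the covariates has the exact order
$$n^{-2/(4+d-s/2)}+(nh_0^d)^{-1/2}.$$
The upper bound holds for geometrically mixing series with bounded errors, and the lower bound already holds for independent data. An oversmoothed first step therefore removes $s/2$ dimensions, while the usual first-step bandwidth removes none. With a smooth first-step kernel and a small fixed $h_0$, even a white-noise "bond yield" removes half a dimension.

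*Keywords:* Prediction; Generated regressors; Local linear smoothing; Bias reduction; Singular design

*JEL:* C14; C22; C53

## 1. Introduction and Motivation

Scholz et al. (2016) forecast annual excess stock returns in two steps. They predict the current bond yield from lagged covariates and then use the prediction as a regressor in a local linear smoother. Their Table 3 contains a curious pattern. With the dividend-price ratio and the long-term interest rate as covariates, the validated $R^2$ is $-6.0\%$. With only the bond yield predicted from these two variables, it is $-3.8\%$. With all three regressors, it is $28.3\%$.

In the last specification the generated regressor is a function of the other two. It cannot change the conditional mean, and the design lies on a surface. We ask what such a redundant regressor can do for the accuracy of the smoother.

The theory of generated regressors addresses a different situation. Sperlich (2009), Scholz et al. (2016) and Mammen et al. (2012) require the second-step regressors to have a density. Wu et al. (2026) develop debiased estimators of the regression on the generated variable itself. For designs on a manifold, Bickel and Li (2007) and Cheng and Wu (2013) obtain the usual second-order bias and the rate of the intrinsic dimension, here $n^{-2/(4+d)}$. Liu et al. (2023) show that the curvature of a data manifold affects regression coefficients in the normal directions.

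Curvature also drives our answer. After its linear part is removed, the generated regressor is locally a quadratic form. The smoother uses this one form to cancel second-order bias, and it can do so for every return equation at once on a subspace where the form is definite. The window can be lengthened along that subspace, and each of its directions then costs half a dimension instead of one. We prove that no ellipsoidal window does better, and we determine how much of the gain survives estimation of the first step from the same sample.

Several ingredients have precedents. In one dimension, a third local parameter gives fourth-order bias almost regardless of the local model (Hjort and Jones, 1996). Multiplying a kernel by a quadratic is a classical way to raise its order (Jones and Foster, 1993). Terrell and Scott (1992) cancel bias by shaping the window to an indefinite Hessian of the *target*. Linton and Nielsen (1994), Park et al. (1997) and Glad (1998) reduce bias with a pilot estimate or a guess of the target. In our setting the extra function may be unrelated to the target, and the window does not depend on the target. To our knowledge, the exact rates in terms of the signature of the Hessian, their dependence on the first-step bandwidth, and the white-noise result are new.

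Section 2 defines the estimator and Section 3 states the results. Section 4 discusses examples and Section 5 concludes. The proofs are in the Appendix.

## 2. The prediction framework

Let $X_t\in\mathbb R^d$ collect the lagged covariates. The excess stock return and the bond yield satisfy
$$Y_t=m(X_t)+\varepsilon_t,\qquad b_t=p(X_t)+\zeta_t,\qquad t=1,\dots,n.$$
No relation between $m$ and $p$ is assumed. We estimate $m$ at a fixed point $x$. The function $m$ belongs to the class $\mathcal M$ of functions whose partial derivatives of orders zero to four are continuous and bounded by one. Suprema over $m$ keep $p$ and the process $(X_t,\varepsilon_t,\zeta_t)$ fixed.

In the first step, $\hat p$ is the local linear estimator of $p$ with kernel $L$ and bandwidth $h_0$, computed from the whole sample. Its stochastic error has the order
$$\tau=(nh_0^d)^{-1/2}.$$

For the second step, take a deterministic invertible matrix $H$, called the *window*, and put $z_t=H^{-1}(X_t-x)$. Then $\hat m(x)$ is the intercept $a_0$ in the minimiser of
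$$\sum_{t=1}^nK(z_t)\Big\{Y_t-a_0-a_1^\top(X_t-x)-a_2\big(\hat p(X_t)-\hat p(x)\big)\Big\}^2. \tag{1}$$
If the minimiser is not unique, we count the error as infinite. This is the smoother of Scholz et al. (2016, Table 3(c)) with an infinite bandwidth for the generated regressor and a general bandwidth matrix for the covariates. Remark 3.7 covers a fixed finite bandwidth for the generated regressor.

Let $f$ be the density of $X_t$, and write
$$N=nf(x)|\det H|,\qquad \mathbb A[\phi]=\frac1N\sum_tK(z_t)\phi_t,\qquad \|\phi\|_{\mathbb A}^2=\mathbb A[\phi^2].$$
A *version* $\hat q$ of the generated regressor is a nonzero multiple of $\hat p(X_t)-\hat p(x)$ plus a homogeneous linear function of $z_t$. All versions give the same intercept. With $\beta=(1,z^\top,\hat q)^\top$ and $\ell=e_1^\top\mathbb A[\beta\beta^\top]^{-1}\beta$, we have $\hat m(x)=\mathbb A[\ell Y]$ and $\mathbb A[\ell\beta]=e_1$. Hence
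$$\hat m(x)-m(x)=\mathcal B(m)+\mathbb A[\ell\varepsilon],\qquad \mathcal B(m)=\mathbb A[\ell m]-m(x), \tag{2}$$
and $\mathcal B$ vanishes on affine functions and on $\hat p$.

Two indices of the Hessian $P=\nabla^2p(x)$ will govern the rates:

- $s$ is the largest dimension of a subspace on which $P$ is positive or negative definite.
- $s_0$ is the largest size of a principal submatrix of $P$ that is diagonal with nonzero diagonal entries of one sign.

If $P$ is nonsingular, then $s\ge d/2$. If $P$ has no zero entry, then $s_0=1$. Finally, put
$$\delta_n(j)=n^{-2/(4+d-j/2)}+\tau. \tag{3}$$

## 3. Mathematical justification

We use the following inequality of Merlevède et al. (2009, Theorem 2).

**Lemma 3.1.** *Let $(Z_t)$ be stationary, centred, bounded by $M$, and $\alpha$-mixing with geometrically decreasing coefficients. Put $v^2=\sum_{k\in\mathbb Z}|\operatorname{cov}(Z_0,Z_k)|$. There is $c>0$, depending only on the mixing rate, such that for $n\ge2$ and $y>0$,*
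$$\Pr\Big(\Big|\sum_{t=1}^nZ_t\Big|\ge y\Big)\le2\exp\Big(-\frac{cy^2}{nv^2+M^2+yM\log^2n}\Big).$$

Let $\mathcal G_t$ be generated by the covariates up to time $t$ and the errors before time $t$. We assume the following.

**(A1)** The process $(X_t,\varepsilon_t,\zeta_t)$ is strictly stationary and geometrically $\alpha$-mixing. The errors are bounded and have mean zero given $\mathcal G_t$.

**(A2)** On a closed ball $U$ centred at $x$, the functions $f$ and $p$ are infinitely differentiable and $f>0$. For some $k_0\ge1$, the conditional law of $X_{t+k_0}$ given $\mathcal G_t$ has on $U$ a density bounded by a constant.

**(A3)** $K$ and $L$ are bounded probability densities with compact support. $L$ is even and Lipschitz. $K$ is invariant under permutations and sign changes of the coordinates.

**(A4)** There are constants $c,C>0$ such that $c\,n^{-1/(4+d)}\le h_0\le C\,n^{-1/(8+d)}$.

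These conditions allow lagged returns among the covariates, correlation between $\varepsilon_t$ and $\zeta_t$, and product quartic kernels. For the lower bounds we use a special case of (A1).

**(I)** The sequences $(X_t)$, $(\zeta_t)$ and $(\nu_t)$ are i.i.d. and mutually independent. The variables $\zeta_t$ and $\nu_t$ are bounded, centred and nondegenerate, and $\varepsilon_t=\rho\zeta_t+\nu_t$ for a constant $\rho$.

Fix a cube centred at zero that contains the support of $K$, and let $W$ be its image under $z\mapsto x+Hz$. We begin with the first step.

**Proposition 3.2.** *Assume (A1)–(A4) and $\|H\|\to0$. Near $x$ one can write $\hat p=\bar p+\xi+r$ with the following properties.*

*(i) The function $\bar p$ is deterministic, and each derivative of $\bar p-p$ is uniformly $O(h_0^2)$.*

*(ii) For every $\eta>0$, with $D=(1+\|H\|/h_0)^\eta$,*
$$\sup_W|\xi|=O_P(\tau D),\qquad\sup_W|r|=O_P\big((h_0^2+\tau)\tau D\big).$$

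*(iii) $|\xi(x)|+\|\xi\|_{\mathbb A}=O_P(\tau)$ and $\mathbb A[\xi\varepsilon]=O_P(\tau^2+\tau N^{-1/2})$.*

*(iv) Under (I), $\mathbb A[\phi\xi]=O_P(N^{-1/2})$ for each polynomial $\phi(z)$, and $\xi(x)$ is not $o_P(\tau)$ along any subsequence.*

Next we describe the limiting weights when the regressor is a quadratic form. Let $\mu_2,\mu_4,\mu_{22}$ be the moments of $z_1^2,z_1^4,z_1^2z_2^2$ under $K$, with the convention $\mu_{22}=\mu_4/3$ if $d=1$. For a symmetric matrix $A$, define $\tilde A$ by
$$\tilde A_{ii}=(\mu_4-\mu_{22})A_{ii},\qquad\tilde A_{ik}=2\mu_{22}A_{ik}\quad(i\ne k).$$
If $K$ is radial, then $\tilde A=2\mu_{22}A$.

**Proposition 3.3.** *Let $A\neq0$ be symmetric and $q(z)=z^\top Az$. Let $\ell_\infty$ be the element of $\operatorname{span}(1,z,q)$ with $\int K\ell_\infty(1,z^\top,q)^\top=e_1$. Then, for some $\alpha\ne0$,*
$$\int K(z)\ell_\infty(z)zz^\top dz=\alpha(I-\lambda\tilde A),\qquad\lambda=\frac{\operatorname{tr}A}{\operatorname{tr}(A\tilde A)}. \tag{4}$$

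For a radial kernel, the second moments can therefore vanish only on a subspace where $A$ is definite. To exploit such a subspace, we use windows
$$H=B\operatorname{diag}(hI_j,\;h^2I_{d-j}) \tag{5}$$
with a fixed invertible matrix $B$. Let $B_1$ denote the first $j$ columns of $B$, and let $z_+$ denote the first $j$ coordinates of $z$. Below, *odd* and *even* refer to the reflection $z_+\mapsto-z_+$.

**Proposition 3.4.** *Assume (A1)–(A3). Let $H$ be as in (5), with $h\to0$ and $N\ge ch^{-8}$. Suppose that the extra regressor in (1), however generated, has a version $\hat q$ with*
$$\big\|\hat q-|z_+|^2-h\gamma(z)\big\|_{\mathbb A}=O_P(h^2),\qquad\mathbb A[\hat q\varepsilon]=O_P(h^4), \tag{6}$$
*where $\gamma$ is an odd polynomial of degree at most three with $O_P(1)$ coefficients. Then $\sup_{m\in\mathcal M}|\hat m(x)-m(x)|=O_P(h^4)$.*

The main result consists of an upper and a lower bound.

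**Theorem 3.5.** *Assume (A1)–(A4). Let $1\le j\le d$, and suppose that $B_1^\top PB_1=\omega I_j$ with $\omega\ne0$. With the window (5) and $h=\delta_n(j)^{1/4}$,*
$$\sup_{m\in\mathcal M}|\hat m(x)-m(x)|=O_P\big(\delta_n(j)\big).$$
*In particular, if $s\geq1$, some window attains $\delta_n(s)$. If $s_0\ge1$, some diagonal window attains $\delta_n(s_0)$.*

**Theorem 3.6.** *Assume (I) and (A2)–(A4), and fix $\kappa>0$. Consider one of the following two cases.*

*(a) $K$ is radial, $P$ is nonsingular, all invertible $H$ are admitted, and $j=s$.*

*(b) All $P_{ii}$ are nonzero, only diagonal $H$ are admitted, and $j=s_0$.*

*There is $c>0$ such that, for all large $n$ and every admitted $H$ with $\|H\|\le n^{-\kappa}$,*
$$\sup_{m\in\mathcal M}\Pr\big(|\hat m(x)-m(x)|>c\,\delta_n(j)\big)\ge c.$$

For small $\kappa$, the windows of Theorem 3.5 are admitted. The order $\delta_n(j)$ is therefore exact in both cases.

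**Remark 3.7.** Both theorems remain true if the weights in (1) are multiplied by $\chi(\hat p(X_t)-\hat p(x))$, where $\chi\ge0$ is a fixed even function that is twice continuously differentiable near zero and has $\chi(0)=1$.

The intercept does not depend on the scale of the generated regressor. Even the curvature of smoothed noise can therefore be used.

**Corollary 3.8.** *Assume (A1)–(A3), with $L$ infinitely differentiable. Let the $b_t$ be i.i.d., bounded, centred, nondegenerate, and independent of all covariates and returns. Keep $h_0$ fixed at a sufficiently small value, and take $H=\operatorname{diag}(h,h^2,\dots,h^2)$ with $h=n^{-1/(2d+7)}$. Then*
$$\sup_{m\in\mathcal M}|\hat m(x)-m(x)|=O_P\big(n^{-2/(4+d-1/2)}\big).$$

## 4. Examples and implications for the empirical evidence

### 4.1. The second-step window

Table 1 lists the exponents for $h_0\asymp n^{-1/(8+d)}$ and the dimensions used by Scholz et al. (2016). The first row is the standard worst-case rate of local linear smoothing (see Ruppert and Wand, 1994).

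**Table 1:** Exponent $a$ in the best worst-case error $n^{-a}$.

| Extra regressor and window | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| No extra regressor | 2/5 | 1/3 | 2/7 |
| $P$ without zero entries, diagonal window | 4/9 | 4/11 | 4/13 |
| $P$ nonsingular and indefinite, ellipsoidal window | – | 4/11 | 1/3 |
| $P$ definite, ellipsoidal window | 4/9 | 2/5 | 4/11 |

The last row is $4/(8+d)$, the optimal exponent for four derivatives (Stone, 1980). Local quadratic regression reaches it with $(d+1)(d+2)/2$ local parameters, whereas (1) uses $d+2$. The second row needs no tuning to $P$, since any one coordinate can be given the long bandwidth.

### 4.2. The first-step bandwidth

The usual choice for predicting the bond yield is $h_0\asymp n^{-1/(4+d)}$. It gives $\tau\asymp n^{-2/(4+d)}$, so by Theorem 3.6 the gain in rate disappears. Within the range (A4), the full gain is obtained exactly when
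$$h_0\gtrsim n^{-(2d-j)/\{d(8+2d-j)\}},$$
with $j=s$ or $j=s_0$. For $d=1$, the bandwidth must rise from $n^{-1/5}$ to $n^{-1/9}$. This gives theoretical support to the advice of Scholz et al. (2016) to tune the first step to the final objective.

### 4.3. Interpreting an improvement

Corollary 3.8 shows that a generated regressor can improve the rate without any economic link to returns. An improvement over plain local linear smoothing is therefore not by itself evidence of such a link. A more informative benchmark is the same two-step procedure applied to a placebo series, or a local quadratic fit. Our results are asymptotic and do not determine how much of the reported $28.3\%$ is due to this mechanism.

## 5. Concluding remarks and outlook

A redundant generated regressor acts through its curvature. Under the conditions of Theorems 3.5 and 3.6, and with an oversmoothed first step, it removes half a dimension for each direction of a largest subspace on which the bond equation has a definite Hessian.

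The results are pointwise and concern deterministic windows. We have not treated integrated risk, where zeros of the curvature will matter, or data-driven windows. A shrinking bandwidth for the generated regressor produces curved windows, which our lower bound does not cover.

## Appendix A. Proofs

Constants $c,C$ may change from line to line. Let $\phi_t=\phi(X_t,\varepsilon_t,\zeta_t)$ be bounded by one and vanish unless $X_t\in E\subset U$. Its autocovariances are at most $C|E|$ in absolute value. At lags $k\ge k_0$ they are also at most
$$\min\{C|E|^2,4\alpha(k)\}\le C|E|\sqrt{\alpha(k)},$$
where $\alpha(k)$ is the mixing coefficient. Together with Lemma 3.1, this gives, for every $a\ge2$,
$$\Big\|\sum_t(\phi_t-\mathrm E\phi_t)\Big\|_2\le C\sqrt{n|E|},\qquad\Big\|\sum_t(\phi_t-\mathrm E\phi_t)\Big\|_a\le C_a\big(\sqrt{n|E|}+\log^2n\big). \tag{A.1}$$
In particular, for deterministic functions $\phi(z)$ that are uniformly bounded on the support of $K$,
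$$\mathbb A[\phi]=\int K(z)\phi(z)\frac{f(x+Hz)}{f(x)}dz+O_P(N^{-1/2}),\qquad\mathbb A[\phi\varepsilon]=O_P(N^{-1/2}). \tag{A.2}$$

**Proof of Proposition 3.2.** Put $u_t=(X_t-v)/h_0$, $\mathbf u_t=(1,u_t^\top)^\top$ and $g_v(y)=p(y)-p(v)-\nabla p(v)^\top(y-v)$. Define
$$\hat S(v)=\tau^2\sum_tL(u_t)\mathbf u_t\mathbf u_t^\top,\quad\hat R(v)=\tau^2\sum_tL(u_t)\mathbf u_tg_v(X_t),\quad\hat Z(v)=\tau^2\sum_tL(u_t)\mathbf u_t\zeta_t.$$
Then $\hat p=p+e_1^\top\hat S^{-1}(\hat R+\hat Z)$. With $S=\mathrm E\hat S$ and $R=\mathrm E\hat R$, set
$$\bar p=p+e_1^\top S^{-1}R,\qquad\xi(v)=e_1^\top S(v)^{-1}\hat Z(v)=\tau^2\sum_t\Lambda(v,X_t)\zeta_t.$$

(i) The matrix $S(v)=\int L(u)\mathbf u\mathbf u^\top f(v+h_0u)du$ has a bounded inverse and bounded derivatives. In particular,
$$|\Lambda(v,y)|\le C\,\mathbf 1\{|v-y|\le Ch_0\}.$$
The integral form of Taylor's remainder shows that all $v$-derivatives of $g_v(v+h_0u)$ are $O(h_0^2)$. The same then holds for $R$ and for $\bar p-p$.

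(ii) Let $F$ be an entry of $\hat S-S$, $h_0^{-2}(\hat R-R)$ or $\hat Z$. Before centring, its summands are bounded, are supported on a set of volume $Ch_0^d$, and are Lipschitz in $v$ with constant $C/h_0$. By (A.1), for $|v-v'|\le h_0$,
$$\|F(v)\|_a\le C_a\tau,\qquad\|F(v)-F(v')\|_a\le C_a\tau|v-v'|/h_0.$$
For $a>d$, Kolmogorov's continuity criterion bounds the $L^a$ norm of the supremum of $|F|$ over a cube of side $h_0$ by $C_a\tau$. The set $W$ is covered by $C(1+\|H\|/h_0)^d$ such cubes. Taking $a$ large gives $\sup_W|F|=O_P(\tau D)$ for every $\eta>0$. Now use
$$r=e_1^\top\big\{(\hat S^{-1}-S^{-1})(\hat R+\hat Z)+S^{-1}(\hat R-R)\big\}.$$

(iii) The bound on $\xi(x)$ was shown in (ii). We claim that
$$\mathrm E\big[\mathbf 1_W(X_t)\,\xi(X_t)^2\big]\le C|W|\tau^2. \tag{A.3}$$
Split the sum $\xi(X_t)=\tau^2\sum_k\Lambda(X_t,X_k)\zeta_k$ into three parts.

- For $k<t-k_0$, condition on $\mathcal G_{t-k_0}$ and use the bounded conditional density of $X_t$. Orthogonality of martingale differences then gives a contribution of at most $C\int_W\tau^4nh_0^d\,dv=C|W|\tau^2$.
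- The $2k_0$ terms with $t-k_0\le k<t+k_0$ contribute at most $C|W|\tau^4$.
- For $k\ge t+k_0$, the terms $\mathbf 1_W(X_t)\Lambda(X_t,X_k)\zeta_k$ are martingale differences in $k$, with second moments at most $C|W|h_0^d$. They contribute at most $C|W|\tau^2$.

This proves (A.3), also with the sum restricted to $k<t$. Since $n|W|\asymp N$, we get $\|\xi\|_{\mathbb A}=O_P(\tau)$.

Next,
$$\mathbb A[\xi\varepsilon]=\frac{\tau^2}N\sum_{t,k}K(z_t)\varepsilon_t\Lambda(X_t,X_k)\zeta_k.$$
The diagonal is $O_P(\tau^2)$. The part with $k<t$ is a martingale in $t$, and its variance is at most $C\tau^2/N$ by (A.3). The part with $k>t$ is the martingale $\tau^2N^{-1}\sum_k\zeta_kG_k(X_k)$, where
$$G_k(y)=\sum_{t<k}K(z_t)\varepsilon_t\Lambda(X_t,y).$$
Separate the last $k_0$ terms of $G_k$ and condition the rest on $\mathcal G_{k-k_0}$. This gives
$$\mathrm EG_k(X_k)^2\le C|W|+C\int\sum_t\mathrm E\big[K(z_t)^2\Lambda(X_t,y)^2\big]dy\le C|W|\tau^{-2}.$$
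So this part also has variance at most $C\tau^2/N$.

(iv) Conditioning on the design gives
$$\mathrm E\,\mathbb A[\phi\xi]^2\le C\tau^4N^{-2}n\,\mathrm EJ^2,\qquad J=\sum_t\mathbf 1\{X_t\in W,\ |X_t-X_1|\le Ch_0\}.$$
Independence gives $\mathrm EJ^2\le C|W|(1+nh_0^d+n^2h_0^{2d})\le C|W|\tau^{-4}$, which proves the first claim. Finally, $\mathrm E\xi(x)^2\asymp\tau^2$ and $\mathrm E\xi(x)^4\le C\tau^4$. The Paley–Zygmund inequality gives the second claim. $\square$

**Proof of Proposition 3.3.** By symmetry, $\ell_\infty=a_0+a_1q$. Calculating the fourth moments shows that the integral in (4) equals
$$\alpha I+a_1\tilde A,\qquad\alpha=a_0\mu_2+a_1\mu_{22}\operatorname{tr}A.$$
The condition $\int K\ell_\infty q=0$ reads $\alpha\operatorname{tr}A+a_1\operatorname{tr}(A\tilde A)=0$. Here $\operatorname{tr}(A\tilde A)>0$, because $\mu_4>\mu_{22}>0$. Thus $a_1=-\alpha\lambda$. If $\alpha=0$, then $a_1=0$ and hence $a_0=0$, which contradicts $\int K\ell_\infty=1$. $\square$

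**Proof of Proposition 3.4.** For a function $\phi$ with four bounded derivatives, Taylor's theorem gives
$$\phi(x+Hz)=\text{affine}(z)+\tfrac12h^2z_+^\top B_1^\top\nabla^2\phi(x)B_1z_++h^3\gamma_\phi(z)+O(h^4). \tag{A.4}$$
The polynomial $\gamma_\phi$ consists of cubic terms in $z_+$ and of products of one coordinate of $z_+$ with one of the remaining coordinates. It is therefore odd. Likewise, $f(x+Hz)/f(x)=1+hl(z)+O(h^2)$ with $l$ linear and odd. By (A.2), for polynomials $\phi$ of bounded degree with $O_P(1)$ coefficients,
$$\mathbb A[\phi]=\int K\phi\,(1+hl)+O_P(h^2). \tag{A.5}$$

Put $\beta_0=(1,z^\top,|z_+|^2)^\top$. Each of its components is either even or odd. By (6) and (A.5),
$$\mathbb A[\beta\beta^\top]=G_0+hG_1+O_P(h^2),\qquad G_0=\int K\beta_0\beta_0^\top.$$
The matrix $G_0$ is nonsingular and links only components of equal parity. The matrix $G_1=O_P(1)$ links only components of opposite parity. Inverting, and using (6) again, we obtain
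$$\|\ell-\ell_0-h\ell_1\|_{\mathbb A}=O_P(h^2).$$
Here $\ell_1$ is an odd polynomial with $O_P(1)$ coefficients, and $\ell_0=a_0+a_1|z_+|^2$ satisfies $\int K\ell_0|z_+|^2=0$. Hence, for each fixed polynomial $\phi$,
$$\mathbb A[\ell\phi]=\int K\ell_0\phi+h\int K(\ell_0l+\ell_1)\phi+O_P(h^2). \tag{A.6}$$

If $\phi$ is odd, the first integral vanishes, so $\mathbb A[\ell\phi]=O_P(h)$. Now let $\phi$ be a product of two coordinates of $z_+$. The second integral vanishes by parity. For distinct coordinates the first integral vanishes by sign symmetry, and for equal coordinates it is $j^{-1}\int K\ell_0|z_+|^2=0$ by permutation symmetry. Thus $\mathbb A[\ell\phi]=O_P(h^2)$.

Inserting these bounds in (A.4) gives $\sup_{\mathcal M}|\mathcal B(m)|=O_P(h^4)$. By (A.2) and (6), $\mathbb A[\beta\varepsilon]=O_P(h^4)$, and so $\mathbb A[\ell\varepsilon]=O_P(h^4)$. The claim follows from (2). $\square$

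**Proof of Theorem 3.5.** We have $\tau\le h^4$, and (A4) gives $h_0^4\le C\tau$, so $h_0\le Ch$. Moreover $N\asymp nh^{2d-j}\ge h^{-8}$.

For small $\eta$, the factor $D$ in Proposition 3.2 is at most $C\min(h^2/h_0^2,h^{-1})$. With $e=\xi+r$, it follows that
$$\sup_W|r|=O_P(h^6),\qquad\sup_W|e|=O_P(h^3),\qquad|e(x)|+\|e\|_{\mathbb A}=O_P(h^4).$$
Choose the version
$$\hat q=\bar q(z_t)+\frac{2\{e(X_t)-e(x)\}}{\omega h^2},\qquad\bar q(z)=\frac{2\{\bar p(x+Hz)-\bar p(x)-\nabla\bar p(x)^\top Hz\}}{\omega h^2}.$$
Since $B_1^\top\nabla^2\bar p(x)B_1=\omega I_j+O(h^2)$, expansion (A.4) gives $\bar q=|z_+|^2+h\gamma+O(h^2)$ with $\gamma$ odd. This proves the first condition in (6). For the second, (A.2) and Proposition 3.2(iii) give
$$|\mathbb A[\hat q\varepsilon]|\le O_P(N^{-1/2})+O_P(h^{-2})\Big\{|\mathbb A[\xi\varepsilon]|+\sup_W|r|+|e(x)\mathbb A[\varepsilon]|\Big\}=O_P(h^4).$$
Proposition 3.4 now applies.

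For $j=s$, let $B_1$ be a suitably normalised basis of a largest definite subspace. For $j=s_0$, take rescaled coordinate vectors as the columns of $B$. Permuting the columns of $H$ does not change the estimator, so this window can be taken diagonal. $\square$

**Proof of Theorem 3.6.** Write $\delta=\delta_n(j)$. If the claim fails, there are admitted windows along a subsequence for which the error is $o_P(\delta)$, uniformly in $m\in\mathcal M$. We pass to further subsequences without comment.

Subtracting the error for $m=0$ in (2) gives
$$\mathcal B(m_n)=o_P(\delta) \tag{A.7}$$
for every deterministic sequence $m_n$ whose derivatives up to order four are uniformly bounded near $x$. Indeed, a cutoff and a rescaling place such a sequence in $\mathcal M$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $H$.

*Step 1: the window has a large volume.* The weights $w_t=K(z_t)\ell_t/N$ depend only on the covariates and the $\zeta_t$. Given these variables, the error for $m=0$ is a constant plus $\sum_tw_t\nu_t$. By the Paley–Zygmund inequality, its absolute value exceeds $c\|w\|_2$ with conditional probability at least $c$. Hence $\|w\|_2=o_P(\delta)$.

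The weights sum to one, and only $O_P(N)$ of them are nonzero. The Cauchy–Schwarz inequality therefore yields
$$N\delta^2\to\infty. \tag{A.8}$$

Put $A_n=H^\top\nabla^2\bar p(x)H$. In case (a), $\|A_n\|\ge|\det A_n|^{1/d}$, and in case (b), $\|A_n\|\ge c\sigma_1^2$. Since $\delta\le Cn^{-2/(4+d)}$, in both cases
$$\|A_n\|\ge c|\det H|^{2/d}\gg n^{-2/(4+d)}\ge c\tau. \tag{A.9}$$

*Step 2: the weights converge.* Choose $k\ge2$ with $\kappa(k+1)>2/(4+d)$. Let $Q_n$ consist of the terms of degrees $2,\dots,k$ in the Taylor expansion of $z\mapsto\bar p(x+Hz)$. Let $\Gamma_n\ge c\|A_n\|$ be the Euclidean norm of its coefficients. We may assume that $Q_n/\Gamma_n\to q$, a nonzero polynomial without constant or linear terms.

By (A.9), the Taylor remainder is $o(\Gamma_n)$. Put $e=\xi+r$. Proposition 3.2 gives $\sup_W|r|=o_P(\tau)$ and $|e(x)|+\|e\|_{\mathbb A}=O_P(\tau)=o_P(\Gamma_n)$. So some version of the regressor satisfies $\|\hat q-q\|_{\mathbb A}=o_P(1)$.

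The functions $1,z_1,\dots,z_d,q$ are linearly independent in $L^2(K)$. By (A.2) and (A.8),
$$\|\ell-\ell_\infty\|_{\mathbb A}=o_P(1), \tag{A.10}$$
where $\ell_\infty$ is the polynomial in their span with $\int K\ell_\infty(1,z^\top,q)^\top=e_1$.

*Step 3: the first-step error cannot dominate.* Suppose that $\tau\ge n^{-2/(4+d-j/2)}$ along the subsequence, so that $\delta\le2\tau$. As $\mathcal B(\hat p)=0$, we have $\mathcal B(\bar p)=e(x)-\mathbb A[\ell e]$. By (A.10), Proposition 3.2(iv) and (A.8),
$$\mathbb A[\ell e]=\mathbb A[\ell_\infty\xi]+o_P(\tau)=O_P(N^{-1/2})+o_P(\tau)=o_P(\tau).$$
Now (A.7) with $m_n=\bar p$ gives $\xi(x)=o_P(\tau)$, which contradicts Proposition 3.2(iv).

We may therefore assume $\delta\asymp n^{-2/(4+d-j/2)}$. Then (A.8) becomes
$$|\det H|\gg\delta^{d/2-j/4}. \tag{A.11}$$

*Step 4: every axis is $o(\delta^{1/4})$.* Choose unit vectors $a_n,a_n'$ with $H^\top a_n=\sigma_1a_n'$, and assume $a_n'\to a'$. Let $\psi$ be a smooth bump function with $\psi(0)=1$, so narrow that
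$$\Big|\int K(z)\ell_\infty(z)\psi(a'^\top z)dz\Big|<\tfrac12.$$
The functions $m_n(v)=\sigma_1^4\psi(a_n^\top(v-x)/\sigma_1)$ have uniformly bounded derivatives up to order four. By (A.2) and (A.10), $|\mathcal B(m_n)|\ge\sigma_1^4/3$ with probability tending to one. Thus (A.7) gives
$$\sigma_1=o(\delta^{1/4}). \tag{A.12}$$

It follows that $\|A_n\|\gg\sigma_1^3$. In case (b) this is immediate. In case (a), the bounds (A.9), (A.11) and $s\ge d/2$ give
$$\|A_n\|\gg\delta^{1-s/(2d)}\ge\delta^{3/4}\gg\sigma_1^3.$$
Consequently, $q(z)=z^\top Az$ with $A=\lim A_n/(2\Gamma_n)\ne0$.

*Step 5: all but $j$ axes are $o(\delta^{1/2})$.* Put $\hat\Sigma=\mathbb A[\ell zz^\top]$. By (A.10), Proposition 3.3, and (A.7) applied to quadratic monomials,
$$\hat\Sigma\to_P\alpha(I-\lambda\tilde A),\qquad H\hat\Sigma H^\top=o_P(\delta). \tag{A.13}$$

In case (a), $A_n$ has the same signature as $P$ for large $n$. Its normalised limit $A$ therefore has at most $s$ eigenvalues of either sign. Since $\tilde A=2\mu_{22}A$, there is a subspace $V$ of dimension $d-s$ on which $\lambda\tilde A\le0$. With probability tending to one, every vector $a$ with $H^\top a\in V$ satisfies
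$$|a^\top H\hat\Sigma H^\top a|\ge\tfrac12|\alpha|\,|H^\top a|^2.$$
These vectors form a subspace of dimension $d-s$. By (A.13) and the Courant–Fischer theorem, the $d-s$ smallest singular values of $H$ are $o(\delta^{1/2})$.

In case (b), we may assume that each ratio $H_{ii}^2/\delta$ converges in $[0,\infty]$. Let $T$ be the set of indices with a positive limit. By (A.13), the submatrix of $\lambda\tilde A$ indexed by $T$ is the identity. Hence the corresponding submatrix of $A$ is a nonzero multiple of the identity, unless $T$ is empty. Now
$$A_{ik}=\lim\frac{H_{ii}H_{kk}\,\partial_{ik}\bar p(x)}{2\Gamma_n},\qquad\partial_{ik}\bar p(x)\to P_{ik}.$$
For $i\in T$, the ratios $H_{ii}^2/\Gamma_n$ therefore have positive finite limits, and the $P_{ii}$ have one sign. It follows that $P_{ik}=0$ for distinct $i,k\in T$. Thus $|T|\le s_0$.

In both cases, combining this with (A.12) gives
$$|\det H|=o\big(\delta^{j/4+(d-j)/2}\big)=o\big(\delta^{d/2-j/4}\big),$$
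which contradicts (A.11). $\square$

**Proof of Remark 3.7.** In Theorem 3.6, the extra factor depends only on the covariates and the $\zeta_t$, so Step 1 is unchanged. The factor is uniformly $1+o_P(1)$ on $W$, so the other steps are unchanged too.

In Theorem 3.5, the factor equals $\bar\chi(z_t)+O_P(h^4)$ uniformly on $W$, where
$$\bar\chi(z)=\chi\big(\bar p(x+Hz)-\bar p(x)\big)=1+O(h^2).$$
This follows from $\sup_W|e|=O_P(h^3)$ and $\chi'(0)=0$. Hence (A.5) and (A.6) persist. In the noise term, (A.2) still applies to the deterministic parts of $\bar\chi\beta$. The part involving $e$ changes by $h^{-2}\mathbb A[(\bar\chi-1)(e-e(x))\varepsilon]=O_P(h^4)$. $\square$

**Proof of Corollary 3.8.** Here $p=0$ and $\hat p=e_1^\top\hat S^{-1}\hat Z$. Since $h_0$ is fixed and $L$ is smooth, (A.1) shows that $\sqrt n(\hat S-S)$ and $\sqrt n\hat Z$ have bounded expected Sobolev norms of every order on a small ball around $x$. By Sobolev embedding, $\pi=\sqrt n\,\hat p$ has $C^6$ norm $O_P(1)$ on that ball, and
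$$\partial_{11}\pi(x)=h_0^{-d}n^{-1/2}\sum_t\partial_{v_1}^2\Lambda(x,X_t)\,b_t+o_P(1).$$

Conditionally on the design, Lindeberg's theorem gives a normal limit. Its variance is a positive multiple of $\int\{\partial^2_{v_1}\Lambda(x,y)\}^2f(y)dy$. This integral is positive for small $h_0$, because the calculation in Proposition 3.2(i), applied to the function $y_1^2$, gives
$$h_0^{-d}\int\partial_{v_1}^2\Lambda(x,y)\,y_1^2f(y)\,dy=2+O(h_0^2).$$
Hence $1/\partial_{11}\pi(x)=O_P(1)$.

Take the version
$$\hat q=\frac{2\{\pi(X_t)-\pi(x)-\nabla\pi(x)^\top Hz_t\}}{h^2\,\partial_{11}\pi(x)}.$$
Expansion (A.4) gives the first condition in (6), with $j=1$ and $B=I$. Expanding $\pi$ to degree five shows that $\hat q$ is a polynomial in $z$ with $O_P(1)$ coefficients, plus a uniform $O_P(h^4)$ remainder. Since $N\asymp nh^{2d-1}=h^{-8}$, the second condition follows from (A.2). Proposition 3.4 completes the proof. $\square$
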